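\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\IQ}{\mathcal{IQ}^1}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MET}{\mathrm{MET}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}

\title{Beyond the first round: The Chv\'atal--Gomory rank\\ of ternary semidefinite programs}
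\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of Chv\'atal--Gomory cuts it takes to make the basic semidefinite relaxation of quadratic optimization over $\{0,\pm1\}^n$ exact. The triangle, RLT, split and $k$-gonal inequalities used to strengthen this relaxation all appear in the first round. We prove that the total number of rounds is $O(n^{7/2}\log n)$ and $\Omega(n^{7/2}/\log^5 n)$.

The exponent has two sources: facets of the integer hull can have coefficients of almost $n^2$ bits, and each bit can cost about $n^{3/2}$ rounds. The same bounds hold for the elliptope and the metric polytope of the max-cut problem. For the metric polytope they improve on the bounds $\Omega(n)$ and $O(n^4\log n)$, and show that this classical relaxation has rank $d^{7/4+o(1)}$ in terms of its dimension $d$.
\end{abstract}

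\section{Introduction}

In the ternary quadratic problem (TQP), a quadratic function is minimized over the vectors in $\{0,\pm1\}^n$ that satisfy given linear equations. De Meijer, Piccialli, Sotirov and Sudoso~\cite{MPSS} recently wrote the TQP as an integer semidefinite program (ISDP) and built an exact algorithm on this formulation. Without linear equations, their basic semidefinite programming (SDP) relaxation has the feasible set
\[
\cR_n:=\left\{Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq\mathbf 0 \;:\; |x|\le\diag(X)\le\mathbf 1\right\},
\]
and the set that it approximates is
\[
\cT_n:=\conv\left\{\begin{pmatrix}1&x^\top\\ x&xx^\top\end{pmatrix} : x\in\{0,\pm1\}^n\right\}.
\]

Two observations in~\cite{MPSS} prompt our question. First, every ternary positive semidefinite (PSD) matrix is a convex combination of ternary PSD matrices of rank at most one. Hence $\cT_n$ is the integer hull of $\cR_n$, even though $\cR_n$ omits the nonlinear constraint $\diag(X)=|x|$ of the ISDP. Second, the triangle, $k$-gonal and reformulation-linearization (RLT) inequalities are Chv\'atal--Gomory (CG) cuts. Repeating the rounding argument that produces these inequalities therefore leads all the way to $\cT_n$. We ask how many rounds this takes.

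The CG procedure is due to Gomory~\cite{Gomory} and Chv\'atal~\cite{Chvatal}, and the number of rounds needed to reach the integer hull is called the rank. It is finite for rational polyhedra~\cite{Schrijver}, and also for compact convex sets, whose first closure is a rational polytope~\cite{DDV}. CG cuts for conic and semidefinite programs are developed in~\cite{CezikIyengar,MSCG}. For quadratic problems, Dey et al.~\cite{DJKLM} round eigenvector inequalities, and Wei, Xu and Yu~\cite{WXY} compare the first closure with the split inequalities for general integer variables.

More is known about polytopes in $[0,1]^d$. Bockmayr et al.~\cite{BEHS} bounded their rank by $O(d^3\log d)$, which Eisenbrand and Schulz~\cite{ES} improved to $O(d^2\log d)$. Rothvo\ss{} and Sanit\`a~\cite{RS} constructed polytopes of rank $\Omega(d^2)$ by adding one fractional point to a knapsack polytope. The lower bounds for the standard relaxations of combinatorial optimization are much smaller. For the metric polytope on $n$ vertices, Chv\'atal, Cook and Hartmann~\cite{CCH} proved a lower bound linear in $n$, while~\cite{ES} gives the upper bound $O(n^4\log n)$. We are not aware of an improvement of either exponent. For comparison, the Lov\'asz--Schrijver procedure reaches the cut polytope in at most $n$ rounds~\cite{Laurent}.

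\subsection*{Main results and outline}

We determine the rank of the basic relaxation up to logarithmic factors:
\begin{equation}\label{eq:main}
\Omega\big(n^{7/2}/\log^5 n\big)\;\le\;\rk(\cR_n)\;\le\;O\big(n^{7/2}\log n\big).
\end{equation}
The lower bound persists if one first adds all valid inequalities whose coefficients have $o(n^2/\log^2 n)$ bits. We also bound the number of rounds for a single objective with $B$-bit coefficients. Here $O(n^{3/2}(n+B))$ rounds suffice, and $\Omega(n^{3/2}B/\log^3 n)$ rounds may be needed when $B$ lies between suitable constant multiples of $\log n$ and $n^2/\log^2 n$.

Both bounds in~\eqref{eq:main} extend to the linear relaxation $\cM_n$ introduced in~\cite{MPSS}, to the elliptope and to the metric polytope. To our knowledge, no classical $0/1$ relaxation was previously known to have rank superlinear in its dimension. The results are asymptotic, and we have not optimized the constants or the logarithmic factors.

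The upper bound follows the bit-scaling argument of~\cite{ES} with two changes. We recurse only over faces on which the matrix loses rank, so that the recursion has depth $n$ instead of about $n^2$. We also choose the signs of the rounding errors to have small discrepancy, in the spirit of~\cite{LSV}.

The lower bound uses the principle of~\cite{RS} that CG cuts approach an inequality slowly if no shorter integer inequality approximates it well. In~\cite{RS} the polytope is built around such an inequality. In our case the polytope is given, and the main work is to find the inequality.

Section~\ref{sec:prelim} collects facts on ternary PSD matrices and CG closures. Section~\ref{sec:upper} proves the upper bound. The hard inequality is constructed in Section~\ref{sec:construction}, and the lower bound is derived from it in Section~\ref{sec:lower}. Section~\ref{sec:special} treats linear constraints and the max-cut problem.

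\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. Unit vectors are denoted by $\e_i$, the all-ones vector by $\mathbf 1$ and the all-ones matrix by $\mathbf J$. Matrices in $\cR_n$ are indexed from zero. A symmetric matrix $X$ is regarded as the point with coordinates $X_{ij}$, $i\le j$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

A polynomial or affine map is \emph{integral} if all its coefficients, including the constant terms, are integers. We write $\|q\|_1$ for the sum of the absolute values of the coefficients of $q$. If $q(x)$ is a polynomial of degree at most two, then $q[Y]$ is the affine function obtained by replacing every product $x_ix_j$ with $X_{ij}$.

\section{Ternary PSD matrices and Chv\'atal--Gomory closures}\label{sec:prelim}

In this section, we recall the sets studied in~\cite{MPSS} and the properties of the CG procedure that we need.

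Let $\IQ_n:=\conv\{xx^\top: x\in\{0,\pm1\}^n\}$, so that $\cT_n=\{Y\in\IQ_{n+1}:Y_{00}=1\}$. The polytope $\cM_n$ consists of the symmetric matrices of order $n$ with
\begin{align}
v_iv_jX_{ij}+v_iv_lX_{il}+v_jv_lX_{jl}&\ge-1 && \text{for distinct } i,j,l \text{ and } v\in\{\pm1\}^n,\label{eq:tri}\\
|X_{ij}|\le X_{ii}&\le1 && \text{for } i\ne j.\label{eq:pair}
\end{align}

\begin{proposition}[{\cite{MSint}, \cite[Section 2]{MPSS}}]\label{prop:ternary}
For a symmetric $X\in\{0,\pm1\}^{n\times n}$, the following are equivalent: (a) $X\succeq\mathbf 0$; (b) $X\in\cM_n$; (c) $X=\sum_i x_ix_i^\top$ for ternary vectors $x_i$ with disjoint supports.
\end{proposition}

The matrix in (c) is the average of $(\sum_i\pm x_i)(\sum_i\pm x_i)^\top$ over all choices of signs. Hence the integer hull of $\cM_n$ is $\IQ_n$, and the integer hull of $\cR_n$ is $\cT_n$.

Let $K\subseteq\R^d$ be compact and convex. A \emph{CG cut} for $K$ is an inequality $q\ge0$, where $q$ is an integral affine function with $q>-1$ on $K$. The closure $K^{(1)}$ is the set of points of $K$ that satisfy all CG cuts. We put $K^{(0)}:=K$ and $K^{(t+1)}:=(K^{(t)})^{(1)}$. The rank $\rk(K)$ is the least $t$ with $K^{(t)}=\conv(K\cap\Z^d)$.

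\begin{proposition}[{\cite[Section 23.1]{Schrijver}}]\label{prop:face}
If $P$ is a rational polytope, then so is $P^{(1)}$, and $F^{(1)}=P^{(1)}\cap F$ for every face $F$ of $P$.
\end{proposition}

\begin{lemma}\label{lem:map}
Let $K_1,K_2$ be compact convex sets, and let $\varphi$ be an integral affine map with $\varphi(K_1)\subseteq K_2$. Then $\varphi(K_1^{(t)})\subseteq K_2^{(t)}$ for all $t$.
\end{lemma}
\begin{proof}
If $q\ge0$ is a CG cut for $K_2$, then $q\circ\varphi\ge0$ is one for $K_1$. Now use induction on $t$.
\end{proof}

The first computation in the next proof is taken from~\cite{MPSS}.

\begin{lemma}\label{lem:first}
If $K$ is a compact convex set of PSD matrices of order $n$ with diagonal entries at most one, then $K^{(1)}\subseteq\cM_n$.
\end{lemma}
\begin{proof}
Let $X\in K$. If $v$ is ternary with $p$ nonzero entries, then $v^\top Xv\ge0$ gives $\sum_{i<j}v_iv_jX_{ij}\ge-p/2$. For $p=3$, rounding yields~\eqref{eq:tri}. For any integer vector $v$,
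\[
v^\top X(v+\e_j)=(v+\tfrac12\e_j)^\top X(v+\tfrac12\e_j)-\tfrac14X_{jj}>-1.
\]
Thus $v^\top X(v+\e_j)\ge0$ is a CG cut, and $v=\pm\e_i$ yields~\eqref{eq:pair}.
\end{proof}

For $K=\cR_n$, the first family of cuts in this proof contains the triangle, $k$-gonal and RLT inequalities of~\cite{MPSS}. The second contains the split and non-standard split inequalities used there. Adding all of them therefore lowers the rank by at most one.

\section{Upper bound on the number of rounds}\label{sec:upper}

In this section, we show that each bit of an objective function can be dealt with in $O(n^{3/2})$ rounds. We first describe the faces over which the argument recurses.

A \emph{fixing} is an equation $X_{ii}=0$, or an equation $X_{ij}=s$ with $i<j$ and $s\in\{\pm1\}$. Its \emph{vector} is $\e_i$ in the first case and $\e_i-s\e_j$ in the second. A set $S$ of fixings defines a face $F_S$ of $\cM_n$. The \emph{level} of $S$ is $n$ minus the dimension of the span of its vectors. A fixing is \emph{new} for $S$ if adding it lowers the level.

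\begin{lemma}\label{lem:fix}
Suppose that $F_S\neq\emptyset$. Then $F_S$ contains an integer point. Moreover, if a fixing is not new for $S$, then the entry that occurs in it is an integer constant on $F_S$.
\end{lemma}
\begin{proof}
Let $X\in\cM_n$. If $X_{ii}=0$, then $X\e_i=\mathbf 0$ by~\eqref{eq:pair}. If $X_{ij}=s$, then $X_{ii}=X_{jj}=1$ by~\eqref{eq:pair}, and the triangle inequalities $-sX_{ij}\pm(X_{il}-sX_{jl})\ge-1$ give $X(\e_i-s\e_j)=\mathbf 0$. So $X$ annihilates the vector of every fixing that it satisfies.

Take $X\in F_S$. For indices with $X_{ii}=X_{jj}=1$, we have $|X_{ij}|=1$ exactly when rows $i$ and $j$ agree up to sign. This is an equivalence relation, and each class induces a $\pm1$ submatrix of rank one with unit diagonal. Replacing all entries of absolute value less than one by zero therefore gives a ternary PSD matrix, which still satisfies $S$.

The vector of a fixing that is not new is annihilated by all $X\in F_S$. If this vector is $\e_i$, then $X_{ii}=0$ on $F_S$. If it is $\e_i-s\e_j$, then $X_{ij}=sX_{ii}$ on $F_S$. In that case the index $i$ occurs in some fixing of $S$, so $X_{ii}$ is identically zero or identically one on $F_S$.
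\end{proof}

For an integral linear function $c$ and $F_S\ne\emptyset$, let $\gamma(c,S)$ be the maximum of $c$ over the integer points of $F_S$. In the next two statements, $P$ is a rational polytope with $\IQ_n\subseteq P\subseteq\cM_n$.

\begin{lemma}\label{lem:two}
Suppose that $c\le\gamma(c,S)$ on $P\cap F_{S\cup\{E\}}$ for every new fixing $E$, and that $c\le\theta$ on $P\cap F_S$ for an integer $\theta>\gamma(c,S)$. Then $c\le\theta-1$ on $P^{(2)}\cap F_S$.
\end{lemma}
\begin{proof}
The set $G:=\{X\in P\cap F_S:c(X)=\theta\}$ is a face of $P$, and none of its points satisfies a new fixing. By Lemma~\ref{lem:fix}, an off-diagonal entry is either an integer constant on $G$ or satisfies $-1<X_{ij}<1$ on $G$. In the latter case $X_{ij}=0$ on $G^{(1)}$. Likewise, a diagonal entry is either an integer constant or satisfies $0<X_{ii}\le1$ on $G$, and then $X_{ii}=1$ on $G^{(1)}$.

Thus $G^{(1)}$ consists of integer points. Since $\theta>\gamma(c,S)$, it is empty. By Proposition~\ref{prop:face}, $c<\theta$ on the face $P^{(1)}\cap F_S$ of $P^{(1)}$. Hence $c\le\theta-1$ on the closure of this face, which is $P^{(2)}\cap F_S$.
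\end{proof}

A \emph{signing} of a set $I$ of coordinates is a linear function with coefficients $\pm1$ on $I$ and zero elsewhere.

\begin{proposition}\label{prop:scaling}
Let $\Delta$ be a positive integer such that every set of coordinates has a signing $\chi$ with $|\chi|\le\Delta$ on $P$. If $c$ is an integral linear function with $\|c\|_1<2^j$ for an integer $j\ge0$, then $c$ has the same maximum over $P^{(4\Delta(j+n))}$ as over $\IQ_n$.
\end{proposition}
\begin{proof}
We prove that $c\le\gamma(c,S)$ on $P^{(4\Delta(j+\lambda))}\cap F_S$ whenever $S$ has level $\lambda$ and $F_S\neq\emptyset$. The proposition is the case $S=\emptyset$. We use induction on $j+\lambda$. If $j=0$, then $c=0$ and the claim is trivial.

Let $j\ge1$, and let $\chi$ be a signing of the coordinates at which $c$ is odd, with $|\chi|\le\Delta$ on $P$. We have $\|c-\chi\|_1+\|c+\chi\|_1=2\|c\|_1$. After replacing $\chi$ by $-\chi$ if necessary, we can thus write $c=2c'+\chi$ with $c'$ integral and $\|c'\|_1<2^{j-1}$.

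Put $t:=4\Delta(j+\lambda-1)$, and let $X^*$ be an integer point attaining $\gamma(c',S)$. By induction, every $X\in P^{(t)}\cap F_S$ satisfies
\[
c(X)\le2c'(X^*)+\Delta\le c(X^*)+2\Delta\le\gamma(c,S)+2\Delta.
\]
Also by induction, $c\le\gamma(c,S)$ on $P^{(t)}\cap F_{S\cup\{E\}}$ for every new fixing $E$. Starting from $P^{(t)}$, we apply Lemma~\ref{lem:two} a total of $2\Delta$ times and obtain the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Both $\cM_n$ and $\cR_n$ have rank $O(n^{7/2}\log n)$. Moreover, if $q$ is an integral quadratic polynomial with coefficients at most $2^B$ in absolute value, then the minimum of $q[Y]$ over $\cR_n^{(t)}$ equals the minimum of $q$ over $\{0,\pm1\}^n$ for some $t=O(n^{3/2}(n+B))$.
\end{theorem}
\begin{proof}
Let $d:=\binom{n+1}{2}$. Consider a symmetric random matrix of order $n$ whose entries on and above the diagonal are independent, centered and bounded by one. It has operator norm $O(\sqrt n)$ with positive probability~\cite[Corollary 4.4.8]{Vershynin}. Hence there is an integer $\Delta=O(n^{3/2})$ such that every set $I$ of coordinates has a signing $\chi_I$ with $|\chi_I(X)|\le\Delta$ for all PSD matrices $X$ of trace at most $n$. Define
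\[
P_n:=\{X\in\cM_n:|\chi_I(X)|\le\Delta\text{ for all }I\}\supseteq\IQ_n .
\]

The polytope $\IQ_n$ is full-dimensional, as it contains $\mathbf 0$, $\e_i\e_i^\top$ and $(\e_i+\e_j)(\e_i+\e_j)^\top$ for $i\neq j$. Its vertices are ternary. By Cramer's rule and Hadamard's inequality, its facets have integer coefficients of absolute value at most $d^{d/2}$. Proposition~\ref{prop:scaling} now gives
\[
\rk(P_n)=O\big(\Delta(n+d\log d)\big)=O(n^{7/2}\log n).
\]

Next, apply Proposition~\ref{prop:scaling} to $P=\cM_n$ and $c=\pm\chi_I$, with the trivial bound $d$ in place of $\Delta$. This shows that $\cM_n^{(t)}\subseteq P_n$ for some $t=O(n^3)$. Furthermore, $\cR_n^{(1)}\subseteq P_{n+1}$ by Lemma~\ref{lem:first}. Both rank bounds follow from Lemma~\ref{lem:map}.

For the last statement, we may assume that $q$ has no constant term. The linear function $c(Y):=\|q\|_1Y_{00}-q[Y]$ attains its maximum over $\IQ_{n+1}$ at a point with $Y_{00}=1$, and $\|c\|_1\le2^{B+O(\log n)}$. It remains to apply Proposition~\ref{prop:scaling} to $P_{n+1}$ and $c$.
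\end{proof}

\section{A valid inequality that is hard to approximate}\label{sec:construction}

In this section, we construct a nonnegative quadratic polynomial $q^*$ and a distribution $\mu$ on its zeros. We then show that a nonnegative integral quadratic polynomial has a large mean under $\mu$ whenever one designated coefficient lies in a certain very long interval.

The coefficients of $q^*$ encode a string of about $k^2$ bits, where $k$ is of order $n/\log n$. An integral polynomial with small mean must nearly copy these coefficients, up to scale. It must also agree, modulo a number $L$, with one of relatively few patterns. If both happened, the bit string would have a short description.

\subsection{The construction}

For a large integer $k$, put
\begin{gather*}
m:=k^2,\qquad \ell:=\lceil4\log_2k\rceil,\qquad L:=2^\ell,\qquad N:=(k+1)(\ell+2),\\
r:=\Big\lfloor\frac{m}{2880N\log_2N}\Big\rfloor,\qquad \kappa:=\frac{r\sqrt N}{144},\qquad \eta:=576k^2\kappa,\qquad T:=2^{m/4}.
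\end{gather*}
We will use $2\big(6k-2+(k+1)(3\ell+7)\big)$ variables. Given $n$, we take the largest $k$ for which this number is at most $n$, and the remaining variables are zero under $\mu$. Then $k=\Theta(n/\log n)$ and
\begin{equation}\label{eq:size}
\kappa=\Theta\big((k/\log k)^{3/2}\big)=\Theta(n^{3/2}/\log^3n),\qquad \log T=\Theta(n^2/\log^2n).
\end{equation}
From now on, $n$ is so large that
\begin{equation}\label{eq:large}
1\le r\le N,\qquad \kappa\ge2,\qquad L\ge96\eta,\qquad \sqrt T\ge\kappa L .
\end{equation}

\medskip\noindent{\bf The coefficient matrix.}
List the cells of $[k]\times[k]$ as $\pi_1,\dots,\pi_m$ in such a way that consecutive cells agree in one coordinate and differ by one in the other. Let $o_\nu:=(0,j)$ if $\pi_\nu$ and $\pi_{\nu+1}$ lie in column $j$, and $o_\nu:=(i,0)$ if they lie in row $i$. For $\delta\in\{0,1\}^{m-1}$, define a matrix $\Lambda$ with indices $0,\dots,k$ by $\Lambda_{00}=1$ and
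\begin{equation}\label{eq:chain}
\begin{gathered}
\Lambda_{00}+\Lambda_{i0}=0,\qquad \Lambda_{00}+\Lambda_{0i}=0\quad(i\in[k]),\qquad \Lambda_{\pi_m}=0,\\
4\Lambda_{\pi_\nu}+\Lambda_{\pi_{\nu+1}}+\delta_\nu\Lambda_{o_\nu}=0\quad(\nu\in[m-1]).
\end{gathered}
\end{equation}
Since $\Lambda_{o_\nu}=-1$, the solution is
\begin{equation}\label{eq:digits}
\Lambda_{\pi_\nu}=\sum_{i=1}^{m-\nu}(-1)^{i-1}4^{-i}\delta_{\nu+i-1}.
\end{equation}
A chain of length about $k^2$ on the products of $O(k)$ variables also underlies Podolskii's quadratic threshold functions of large weight~\cite{Podolskii}.

Let $\cA\subseteq\Z^{k+1}$ consist of the following $6k-3$ vectors:
\[
\e_0,\qquad \e_i,\qquad \e_0+\e_i,\qquad 4\e_i+\e_j,\qquad \e_0+4\e_i+\e_j\qquad(i,j\in[k],\ |i-j|=1).
\]
Every equation in~\eqref{eq:chain} has the form $\alpha^\top\Lambda\beta=0$, where $\alpha,\beta\in\cA$ and at least one of them is a unit vector.

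\medskip\noindent{\bf The variables.}
The vector $x$ has a left half $(f,y)$ and a right half $(f',y')$ of the same shape. The vector $f$ has one entry $f_\alpha$ for each $\alpha\in\cA\cup\{\mathbf 0\}$. The vector $y$ has blocks $i=0,\dots,k$. We denote the unit vectors of block $i$ by $\mathbf a_{i,j}$ for $0\le j\le\ell+2$, and by $\mathbf b_{i,j}$ and $\mathbf c_{i,j}$ for $0\le j\le\ell+1$. Define a linear map $A$ into $\R^{k+1}$ by
\[
A\mathbf a_{i,j}=2^j\e_i,\qquad A\mathbf b_{i,j}=A\mathbf c_{i,j}=-2^j\e_i .
\]
For $\alpha\in\cA$, let
\[
u_\alpha:=\sum_{i:\,\alpha_i=1}\mathbf a_{i,\ell}+\sum_{i:\,\alpha_i=4}\mathbf a_{i,\ell+2},\qquad\text{so that}\qquad Au_\alpha=L\alpha .
\]
For $0\le i\le k$ and $0\le j\le\ell+1$, the vectors
\[
h^1_{ij}:=\mathbf a_{i,j}+\mathbf b_{i,j},\qquad h^2_{ij}:=\mathbf a_{i,j}+\mathbf c_{i,j},\qquad h^3_{ij}:=\mathbf a_{i,j+1}+\mathbf b_{i,j}+\mathbf c_{i,j}
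\]
lie in the kernel of $A$ and satisfy
\begin{equation}\label{eq:double}
\mathbf a_{i,j+1}-2\mathbf a_{i,j}=h^3_{ij}-h^1_{ij}-h^2_{ij}.
\end{equation}
For each $\rho\in[3]$, the set $\cH_\rho$ of all $h^\rho_{ij}$ consists of $N$ binary vectors with disjoint supports.

Let $x_v$ and $x_w$ be the entries of $y$ and $y'$, respectively, that belong to $\mathbf a_{0,\ell}$. For a quadratic polynomial $q$, we denote the coefficient of $x_vx_w$ by $\sigma(q)$.

\medskip\noindent{\bf The distribution.}
The \emph{cube} with label $\alpha$ and generator set $\cH$ consists of the points $(f,y)$ in which $f$ is the unit vector with $f_\alpha=1$ and $y=\sum_{h\in\cH}\xi_hh$ for some $\xi\in\{0,1\}^{\cH}$. We use $6k$ cubes. There is a \emph{small} cube with label $\alpha$ and generator set $\{u_\alpha\}$ for every $\alpha\in\cA$. There are three \emph{large} cubes with label $\mathbf 0$ and generator sets $\cH_1,\cH_2,\cH_3$. All their points are binary.

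An ordered pair of cubes with labels $\alpha,\beta$ is \emph{compatible} if $\alpha^\top\Lambda\beta=0$. In particular, every pair that includes a large cube is compatible.

To sample from $\mu$, toss a fair coin. On heads, choose one of the nine pairs of large cubes uniformly. On tails, choose uniformly among all compatible pairs. Then draw $(f,y)$ and $(f',y')$ independently and uniformly from the two cubes. Each compatible pair is chosen with probability at least $1/(72k^2)$, and each pair of large cubes with probability at least $1/18$.

\begin{lemma}\label{lem:qstar}
For every $\delta$, there is a quadratic polynomial $q^*$ with real coefficients of absolute value $n^{O(1)}$ such that $q^*\ge0$ on $\{0,\pm1\}^n$, $\E_\mu q^*=0$ and $\sigma(q^*)=L^2$.
\end{lemma}
\begin{proof}
Put $z:=Ay$ and $\zeta:=L\sum_{\alpha\in\cA}f_\alpha\alpha$, and define $z',\zeta'$ similarly. Let $g_1,g_2,g_3$ be the sums over the two halves of
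\[
(\mathbf 1^\top f-1)^2+\sum_{\alpha\in\cA}f_\alpha(\mathbf 1-u_\alpha)^\top y,\qquad z^\top(z-\zeta),\qquad (\mathbf 1^\top z)\big(\mathbf 1^\top(\zeta-z)\big),
\]
respectively. Further, let
\[
g_0:=\sum_{i=1}^n(x_i^2-x_i),\qquad g_4:=\sum_{\alpha^\top\Lambda\beta\ne0}f_\alpha f'_\beta,\qquad g_5:=z^\top\Lambda z'.
\]
We claim that, at a ternary point, the first nonzero value among $g_0,\dots,g_4$ is a positive integer, and that $g_5=0$ if there is no such value.

We have $g_0\ge0$, with equality only at binary points. At those points $g_1\ge0$. If $g_1=0$, then in each half exactly one $f_\alpha$ equals one, and $y\le u_\alpha$ unless $\alpha=\mathbf 0$. For $\alpha\neq\mathbf 0$ this gives $z_i\in\{0,\zeta_i\}$ for all $i$, since $u_\alpha$ has at most one nonzero entry per block. Such a half contributes zero to $g_2$. A half with $\alpha=\mathbf 0$ contributes $z^\top z$. So $g_2\ge0$, and if $g_2=0$, then $\mathbf 0\le z\le\zeta$ in both cases.

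It follows that $g_3\ge0$, with equality only if $z\in\{\mathbf 0,L\alpha\}$ and $z'\in\{\mathbf 0,L\beta\}$, where $\alpha,\beta$ are the two selected labels. Finally $g_4\ge0$, and $g_4=0$ means that $\alpha^\top\Lambda\beta=0$, whence $g_5=0$. This proves the claim.

Let $M-1$ be the largest value of any $|g_j|$ at a ternary point, so that $M=n^{O(1)}$. By the claim, $q^*:=\sum_{j=0}^5M^{5-j}g_j$ is nonnegative at all ternary points. All $g_j$ vanish on the support of $\mu$. Only $g_5$ contains $x_vx_w$, with coefficient $L^2\Lambda_{00}=L^2$.
\end{proof}

\subsection{Nonnegative polynomials with small mean}

A nonnegative quadratic polynomial with small mean may have many nonzero coefficients, as squares of linear forms show. The next two lemmas show that there are nevertheless few possibilities for its mixed coefficients. The first uses the sine transformation of Krivine~\cite{Krivine}.

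\begin{lemma}\label{lem:nuclear}
Let $q(\xi,\xi')$ be a quadratic polynomial that is nonnegative on $\{0,1\}^p\times\{0,1\}^{p'}$ and has average $\bar q$ there. Let $C_{ij}$ be the coefficient of $\xi_i\xi'_j$. Then $\|C\|_*\le8\bar q$.
\end{lemma}
\begin{proof}
Choose $U$ with $\|U\|\le1$ and $\sum_{i,j}C_{ij}U_{ij}=\|C\|_*$, and put $G_{ij}:=\sin(\pi U_{ij}/4)$. Every entrywise power of $U$ is a submatrix of a Kronecker power of $U$, and so has norm at most one. Hence $\|G\|\le\sinh(\pi/4)<1$, and there is a centered Gaussian vector with covariance matrix $\left(\begin{smallmatrix}\mathbf I&-G\\-G^\top&\mathbf I\end{smallmatrix}\right)$.

Let $(\xi,\xi')$ indicate its positive entries. Each of $\xi$ and $\xi'$ is uniformly distributed, and
\[
\E\,\xi_i\xi'_j=\frac14-\frac{\arcsin G_{ij}}{2\pi}=\frac14-\frac{U_{ij}}8 .
\]
Therefore $0\le\E\,q=\bar q-\|C\|_*/8$.
\end{proof}

\begin{lemma}\label{lem:count}
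For integers $N\ge2$ and $1\le r\le N$, at most $N^{80rN}$ matrices $C\in\Z^{N\times N}$ satisfy $\|C\|_*\le r\sqrt N$.
\end{lemma}
\begin{proof}
At most $r$ singular values of $C$ exceed $\sqrt N$. The singular value decomposition thus gives $U,V\in\R^{N\times r}$ with $|U_{ij}|\le N^{3/2}$, $|V_{ij}|\le1$ and
\[
\|C-UV^\top\|_F^2\le\sqrt N\,\|C\|_*\le rN .
\]
Round the entries of $U$ and $V$ toward zero to multiples of $N^{-4}$, obtaining $\hat U$ and $\hat V$. Each entry of the product changes by at most $2N^{-3/2}$, so $\|C-\hat U\hat V^\top\|_F\le2\sqrt{rN}$.

Let $\hat C$ be an integer matrix nearest to $\hat U\hat V^\top$, with ties broken by a fixed rule. Then $\|C-\hat C\|_F^2\le16rN$. As $C-\hat C$ has integer entries, it is a sum of at most $16rN$ matrices $\pm\e_i\e_j^\top$. Since $C$ is determined by $\hat U$, $\hat V$ and $C-\hat C$, the number of possibilities is at most $(2N^6+1)^{2rN}(2N^2+1)^{16rN}\le N^{80rN}$.
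\end{proof}

We now prove the main result of this section.

\begin{theorem}\label{thm:rigid}
There is a string $\delta$ with the following property. If an integral quadratic polynomial $q$ is nonnegative on $\{0,1\}^n$ and $L\le\sigma(q)\le T$, then $\E_\mu q\ge\kappa$.
\end{theorem}
\begin{proof}
Call $\delta$ \emph{bad} if the property fails. For a bad $\delta$, fix a counterexample $q$ and write $\sigma=\sigma(q)$. Let $W$ be the integer matrix for which $y^\top Wy'$ collects all terms of $q$ that multiply an entry of $y$ by an entry of $y'$. Define
\[
\tilde\Lambda_{ij}:=\mathbf a_{i,\ell}^\top W\mathbf a_{j,\ell}\qquad(0\le i,j\le k),\qquad\text{so that }\tilde\Lambda_{00}=\sigma .
\]
On a product of two cubes, $q$ is a nonnegative quadratic polynomial in $(\xi,\xi')$, in which $\xi_h\xi'_{h'}$ has the coefficient $h^\top Wh'$.

\emph{Step 1: $\tilde\Lambda$ is close to $\sigma\Lambda$.}
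Since $q\ge0$ and $\E_\mu q<\kappa$, the average of $q$ over a compatible pair is less than $72k^2\kappa$. Every entry of a matrix is bounded by its nuclear norm. Hence Lemma~\ref{lem:nuclear} gives
\begin{equation}\label{eq:entry}
|h^\top Wh'|\le\eta\quad\text{for all generators $h,h'$ of a compatible pair of cubes.}
\end{equation}

Consider an equation $\alpha^\top\Lambda\beta=0$ from~\eqref{eq:chain}. The small cubes with labels $\alpha$ and $\beta$ are compatible. If neither label has an entry $4$, then $\alpha^\top\tilde\Lambda\beta=u_\alpha^\top Wu_\beta$, which has absolute value at most $\eta$. Otherwise, by symmetry, let $\alpha_i=4$ and $\beta=\e_j$. Then
\[
\alpha^\top\tilde\Lambda\beta=u_\alpha^\top Wu_\beta-(\mathbf a_{i,\ell+2}-4\mathbf a_{i,\ell})^\top Wu_\beta .
\]
By~\eqref{eq:double}, the vector $\mathbf a_{i,\ell+2}-4\mathbf a_{i,\ell}$ is a signed sum of nine generators of large cubes, counted with repetition. So~\eqref{eq:entry} gives $|\alpha^\top\tilde\Lambda\beta|\le10\eta$.

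The matrix $D:=\tilde\Lambda-\sigma\Lambda$ has $D_{00}=0$. It follows that $|D_{i0}|$, $|D_{0i}|$ and $|D_{\pi_m}|$ are at most $\eta$, and that $|4D_{\pi_\nu}+D_{\pi_{\nu+1}}|\le11\eta$. Backward induction on $\nu$ yields
\begin{equation}\label{eq:close}
|\tilde\Lambda_{\pi_\nu}-\sigma\Lambda_{\pi_\nu}|\le4\eta\le L/24\qquad(\nu\in[m]).
\end{equation}

\emph{Step 2: there are few possibilities for $\tilde\Lambda$ modulo $L$.}
For $\rho,\rho'\in[3]$, consider the integer matrix $C^{\rho\rho'}:=(h^\top Wh')_{h\in\cH_\rho,\,h'\in\cH_{\rho'}}$. The average of $q$ over a pair of large cubes is less than $18\kappa$. So Lemma~\ref{lem:nuclear} gives $\|C^{\rho\rho'}\|_*\le144\kappa=r\sqrt N$. By Lemma~\ref{lem:count}, the list of these nine matrices belongs to a set of size at most $N^{720rN}\le2^{m/4}$ that does not depend on $\delta$.

By~\eqref{eq:double}, the vector $p_i:=\mathbf a_{i,\ell}-L\mathbf a_{i,0}$ is a fixed integer combination of generators of large cubes. Moreover, $\tilde\Lambda_{ij}\equiv p_i^\top Wp_j\pmod L$. Thus the nine matrices determine $\tilde\Lambda$ modulo $L$.

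\emph{Step 3: bad strings have short descriptions.}
Let $s$ be the integer with $L/8<4^{-s}\sigma\le L/2$. Since $L\le\sigma\le T$, we have $s\ge1$ and $2^{s-1}\le T$. The \emph{record} of $\delta$ consists of $\sigma$, the nine matrices and the bits $\delta_1,\dots,\delta_{s-1}$. There are at most $T\cdot2^{m/4}\cdot T=2^{3m/4}$ records.

Suppose that two distinct bad strings $\delta,\delta'$, with matrices $\Lambda,\Lambda'$, have the same record. The first index at which they differ is at least $s$. Write it as $\nu+s-1$ with $\nu\ge1$. By~\eqref{eq:digits},
\[
\tfrac23\,4^{-s}\le|\Lambda_{\pi_\nu}-\Lambda'_{\pi_\nu}|\le\tfrac43\,4^{-s},\qquad\text{and hence}\qquad \frac L{12}<\sigma\,|\Lambda_{\pi_\nu}-\Lambda'_{\pi_\nu}|\le\frac{2L}3 .
\]
On the other hand, \eqref{eq:close} and Step~2 show that $\sigma(\Lambda_{\pi_\nu}-\Lambda'_{\pi_\nu})$ lies within $L/12$ of a multiple of $L$. This is a contradiction.

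So at most $2^{3m/4}$ of the $2^{m-1}$ strings are bad, and some string is not bad.
\end{proof}

\section{Lower bound on the number of rounds}\label{sec:lower}

In this section, we follow a line segment that leaves $\cT_n$ and show that each round removes only a small fraction of it.

Fix $\delta$ as in Theorem~\ref{thm:rigid}, and define
\[
Y(\varepsilon):=\E_\mu\begin{pmatrix}1&x^\top\\x&xx^\top\end{pmatrix}-\varepsilon\,(\e_v\e_w^\top+\e_w\e_v^\top).
\]
For every quadratic polynomial $q$ we have
\begin{equation}\label{eq:value}
q[Y(\varepsilon)]=\E_\mu q-\varepsilon\,\sigma(q).
\end{equation}

\begin{lemma}\label{lem:segment}
Let $\kappa/T\le\varepsilon\le1/L$.
\begin{enumerate}
\item[(i)] $Y(\varepsilon)\in\cR_n\setminus\cT_n$.
\item[(ii)] If an integral quadratic polynomial $q$ is nonnegative on $\{0,1\}^n$ and $q[Y(\varepsilon)]<0$, then $\sigma(q)>\kappa/\varepsilon$.
\item[(iii)] Let $K\subseteq\cR_n$ be a compact convex set that contains $Y(\varepsilon)$ and the rank-one matrices of all binary points. If $\varepsilon_t:=(1+1/\kappa)^{-t}\varepsilon\ge\kappa/T$, then $Y(\varepsilon_t)\in K^{(t)}$.
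\end{enumerate}
\end{lemma}
\begin{proof}
(i) Pair the small cube with label $\e_0$ on the left with a large cube on the right. On this product, $x_v$ is a fair bit independent of all other variables. The moment matrix of the product is therefore at least $\frac14\e_v\e_v^\top$ in the PSD order. The same holds for $x_w$ with the two sides exchanged. Consequently,
\[
Y(0)\succeq\frac1{288k^2}(\e_v\e_v^\top+\e_w\e_w^\top).
\]
Since $L\ge288k^2$ by~\eqref{eq:large}, we get $Y(\varepsilon)\succeq\mathbf 0$. The diagonal and the first row are those of $Y(0)$, so $Y(\varepsilon)\in\cR_n$. By Lemma~\ref{lem:qstar}, $q^*[Y(\varepsilon)]=-\varepsilon L^2<0$, so $Y(\varepsilon)\notin\cT_n$.

(ii) By~\eqref{eq:value}, $0\le\E_\mu q<\varepsilon\sigma(q)$. If $\sigma(q)<L$, then a positive integer multiple $\hat q$ of $q$ has $L\le\sigma(\hat q)\le2L\le T$ and $\E_\mu\hat q<2L\varepsilon\le\kappa$. This contradicts Theorem~\ref{thm:rigid}. If $L\le\sigma(q)\le T$, the same theorem gives $\kappa\le\E_\mu q<\varepsilon\sigma(q)$. If $\sigma(q)>T$, the claim follows from $T\ge\kappa/\varepsilon$.

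(iii) Closures retain all integer points, so by induction it suffices to treat $t=1$. Suppose that a CG cut $q[Y]\ge0$ for $K$ is violated by $Y(\varepsilon_1)$. The polynomial $q$ is integral and nonnegative on $\{0,1\}^n$, so $\sigma(q)>\kappa/\varepsilon_1$ by (ii). As $\varepsilon-\varepsilon_1=\varepsilon_1/\kappa$, we obtain
\[
q[Y(\varepsilon)]=q[Y(\varepsilon_1)]-\frac{\varepsilon_1}{\kappa}\,\sigma(q)<-1 .
\]
This contradicts $Y(\varepsilon)\in K$. Since $Y(\varepsilon_1)\in K$ by convexity, it lies in $K^{(1)}$.
\end{proof}

Put $H:=\sqrt T=2^{\Theta(n^2/\log^2n)}$. Let $\cB_n$ be the set of all $Y\in\cR_n$ that satisfy $q[Y]\ge0$ for every integral quadratic polynomial $q$ that is nonnegative on $\{0,1\}^n$ and has coefficients at most $H$ in absolute value. The choices $q=\pm(x_i^2-x_i)$ show that $\diag(X)=x$ on $\cB_n$.

\begin{theorem}\label{thm:lower}
For $t=\lfloor\kappa\ln H\rfloor=\Theta(n^{7/2}/\log^5n)$, we have $\cB_n^{(t)}\not\subseteq\cT_n$. Consequently, every compact convex set $K$ with $\cB_n\subseteq K\subseteq\cR_n$ has rank $\Omega(n^{7/2}/\log^5n)$.
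\end{theorem}
\begin{proof}
Let $\varepsilon:=\kappa/H$, which lies between $\kappa/T$ and $1/L$ by~\eqref{eq:large}. Parts (i) and (ii) of Lemma~\ref{lem:segment} give $Y(\varepsilon)\in\cB_n$. Moreover,
\[
\varepsilon_t\ge\varepsilon\exp(-t/\kappa)\ge\kappa/H^2=\kappa/T .
\]
Parts (iii) and (i) now give $Y(\varepsilon_t)\in\cB_n^{(t)}\setminus\cT_n$, and the order of $t$ follows from~\eqref{eq:size}. For the last statement, $K^{(t)}$ contains $\cB_n^{(t)}$ by Lemma~\ref{lem:map}, whereas the integer hull of $K$ lies in $\cT_n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}.

\begin{remark}
Theorem~\ref{thm:lower} allows us to add to $\cR_n$ all valid integral inequalities with coefficients at most $H$ in absolute value. In particular, some facet of $\cT_n$ needs a larger coefficient. In~\cite{MPSS}, the complete description of $\IQ_3$ is proposed as a source of cuts on principal submatrices. The facets of $\IQ_p$ have coefficients $2^{O(p^2\log p)}$, so the lower bound persists even if the complete description is imposed on all principal submatrices of order $p=o(n/\log^{3/2}n)$.
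\end{remark}

The same segment shows that the cost per bit in Theorem~\ref{thm:upper} is optimal up to logarithmic factors.

\begin{theorem}\label{thm:bits}
There is a constant $C_0$ such that the following holds whenever $C_0\log n\le B\le\log_2T$. For $t=\lfloor\kappa B/4\rfloor=\Omega(n^{3/2}B/\log^3n)$, some integral quadratic polynomial with coefficients at most $2^B$ in absolute value has a smaller minimum over $\cR_n^{(t)}$ than over $\{0,\pm1\}^n$.
\end{theorem}
\begin{proof}
Take $\varepsilon=1/L$. Then $\varepsilon_t\ge2^{-B/2}/L\ge\kappa/T$ by~\eqref{eq:large}, so $Y(\varepsilon_t)\in\cR_n^{(t)}$ by Lemma~\ref{lem:segment}.

Let $n^a$ bound the coefficients of $q^*$, where $a$ is an absolute constant. Obtain $q$ by rounding the coefficients of $2^Bn^{-a}q^*$ toward zero. This changes the values on $\cR_n$ by at most $\binom{n+2}2\le n^2$. Thus $q\ge-n^2$ at all ternary points, while
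\[
q[Y(\varepsilon_t)]\le n^2-2^Bn^{-a}L^2\varepsilon_t\le n^2-2^{B/2}n^{-a}.
\]
The right-hand side is less than $-n^2$ if $C_0$ is large enough.
\end{proof}

\section{Special cases and related relaxations}\label{sec:special}

In this section, we use Lemma~\ref{lem:map} to carry~\eqref{eq:main} over to other relaxations.

\subsection{Ternary quadratic problems with linear constraints}

Following~\cite{MPSS}, we relax an equation $a^\top x=b$ by adding both $a^\top x=b$ and $a^\top Xa=b^2$ to $\cR_n$. The problem with the single equation $\mathbf 1^\top x=0$ is called TQP-Linear.

\begin{corollary}
For every system of linear equations, the resulting relaxation has rank $O(n^{7/2}\log n)$. For TQP-Linear, the rank is also $\Omega(n^{7/2}/\log^5n)$.
\end{corollary}
\begin{proof}
After $\rk(\cR_n)$ rounds, every remaining matrix lies in $\cT_n$ and is thus the moment matrix of a distribution on ternary points. The added constraints give $\E(a^\top x-b)^2=0$ for each equation, so this distribution is supported on feasible points.

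For the lower bound, let $p=\lfloor n/2\rfloor$. The substitution $x\mapsto(x,-x)$, with a zero appended if $n$ is odd, induces an integral linear map from $\cR_p$ into the relaxation of TQP-Linear. The image of a matrix outside $\cT_p$ lies outside $\cT_n$, since it has that matrix as a leading principal submatrix. Now apply Lemma~\ref{lem:map} and Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The max-cut problem and the linear relaxation}

The elliptope $\mathcal E_n$ is the set of PSD matrices of order $n$ with unit diagonal. The metric polytope $\MET_n\subseteq[0,1]^{\binom n2}$ is given, in its usual coordinates, by
\[
\omega_{ij}+\omega_{il}+\omega_{jl}\le2,\qquad \omega_{ij}\le\omega_{il}+\omega_{jl}\qquad\text{for distinct }i,j,l .
\]
Its integer hull is the cut polytope.

\begin{corollary}
Each of $\cM_n$, $\mathcal E_n$ and $\MET_n$ has rank $O(n^{7/2}\log n)$ and $\Omega(n^{7/2}/\log^5n)$.
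\end{corollary}
\begin{proof}
View $\omega$ as a symmetric matrix with zero diagonal, and put $\psi(\omega):=\mathbf J-2\omega$. Then $\psi(\MET_n)\subseteq\cM_n$, and $\mathcal E_n^{(1)}\subseteq\cM_n$ by Lemma~\ref{lem:first}. A matrix in $\IQ_n$ with unit diagonal is a convex combination of matrices $ss^\top$ with $s\in\{\pm1\}^n$. These are integer points of $\mathcal E_n$, and they are the images under $\psi$ of the integer points of $\MET_n$. The upper bounds therefore follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:map}.

For the lower bounds, define the integral map $\varphi(Y)=\omega$ by $\omega_{0i}=x_i$ and $\omega_{ij}=x_i+x_j-2X_{ij}$. Under $\varphi$, the inequalities of $\MET_{n+1}$ become integral quadratic inequalities that hold at all binary points and have coefficients at most $2$ in absolute value. Hence $\varphi(\cB_n)\subseteq\MET_{n+1}$. Since $\diag(X)=x$ on $\cB_n$, we also have
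\[
\psi(\varphi(Y))=RYR^\top\in\mathcal E_{n+1}\quad\text{for }Y\in\cB_n,\qquad\text{where }R:=\begin{pmatrix}1&\mathbf 0^\top\\ \mathbf 1&-2\mathbf I\end{pmatrix}.
\]

Take $t$ and $Y\in\cB_n^{(t)}\setminus\cT_n$ from Theorem~\ref{thm:lower}. By Lemma~\ref{lem:map},
\[
\varphi(Y)\in\MET_{n+1}^{(t)}\qquad\text{and}\qquad RYR^\top\in\cM_{n+1}^{(t)}\cap\mathcal E_{n+1}^{(t)} .
\]
If any of these three closures were the corresponding integer hull, then $RYR^\top$ would be a convex combination of matrices $ss^\top$ with $s\in\{\pm1\}^{n+1}$ and $s_0=1$. Each $R^{-1}s$ is a binary vector with first entry one. We would get $Y\in\cT_n$, a contradiction.
\end{proof}

\end{document}
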